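# A Short Convergence Proof of PGA-based Predictor-Corrector Algorithms for Monotone Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of You's convergence theorem for the generalized extragradient method. Moving a linear term from the convex function into the operator changes neither the problem nor the iterates. At any one iteration we may therefore assume that the function is nonnegative and that the predictor is an explicit step. The contraction inequality then follows by expanding one square, as in the unconstrained case. The same normalization handles You's four proximity and contraction algorithms. For the extragradient method, the step sizes need not be bounded above or away from zero: it suffices that their squares are not summable.

## 1 Introduction

Given a closed proper convex function $\theta:\mathbb R^n\to(-\infty,\infty]$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the generalized variational inequality asks for a point
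$$x^*\in\operatorname{dom}\theta,\qquad \theta(u)-\theta(x^*)+(u-x^*)^TF(x^*)\ge0\quad\forall u\in\mathbb R^n. \tag{1}$$
We call this problem $\mathrm{MGVI}(\theta,F)$ and work under the following hypotheses.

**Assumption 1.**

(a) $F$ is continuous and monotone, that is, $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$.

(b) The set $\Omega^*$ of solutions of (1) is nonempty.

You [14] studies five algorithms for (1) with Lipschitz continuous $F$. All of them use the predictor
$$\tilde x^k=\operatorname{Prox}_{\beta_k\theta}\big(x^k-\beta_kF(x^k)\big). \tag{2}$$
The first, called GEM, is the proximal form of Korpelevich's extragradient method [8], a form also analyzed by Monteiro and Svaiter [10]. The other four extend He's projection and contraction methods [5, 6]. The main theorem [14, Theorem 3.1] says that GEM converges to a solution when $\{\beta_k\}$ is bounded and $\inf\beta_k>0$. Theorems 4.1 and 4.2 of that paper are its analogues for the other four algorithms.

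For $\theta=0$, the contraction inequality behind this theorem comes from expanding $\|x^k-\beta_kF(\tilde x^k)-x^*\|^2$. For general $\theta$, the shortest proofs we know follow the pattern of Korpelevich and Nemirovski [11]; see [4, Proposition 1] and [9, proof of Theorem 2]. They add the optimality conditions of the two proximal steps, rewrite the sum by two three-point identities, and absorb a cross term by Young's inequality. Another route [10] passes through $\varepsilon$-subgradients and the hybrid proximal extragradient framework.

We show that the computation for $\theta=0$ already suffices. After a normalization, $\theta$ is nonnegative and the predictor equals $x^k-\beta_kF(x^k)$. The remaining proximal step increases the squared distance to $x^*$ by at most $2\beta_k\theta(x^*)$, and (1) returns exactly this amount.

The ingredients are standard. The behavior of a proximity operator under a linear perturbation, and the concluding Fejér argument, are textbook material [1, 2]. The closest ideas we know are Tseng's splitting [13], He's twin directions [7] and the subgradient extragradient method [3]. Each uses the subgradient produced by the predictor to design a corrector. Here that subgradient normalizes the problem and the algorithm is left unchanged. We have not seen this use of it elsewhere.

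Section 2 contains the normalization and two standard lemmas, all with proofs. Section 3 proves the main theorem, and Section 4 treats the other four algorithms. Section 5 compares the proof with earlier ones, and Section 6 gives two examples that mark its limits.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_G^2=x^TGx$ for a symmetric positive definite $G$. For a closed proper convex $f$, the point $\operatorname{Prox}_f(w)$ is the unique minimizer of $f+\frac12\|\cdot-w\|^2$.

**Lemma 2.1.** *Let $f$ be closed, proper and convex, let $p=\operatorname{Prox}_f(w)$, and let $u\in\mathbb R^n$.*

*(a) $f(u)\ge f(p)+(u-p)^T(w-p)$.*

*(b) If $f\ge0$, then $\|p-u\|^2\le\|w-u\|^2+2f(u)$.*

*Proof.* Compare $p$ with $p+t(u-p)$, where $0<t<1$. By convexity,
$$0\le t\big[f(u)-f(p)-(u-p)^T(w-p)\big]+\tfrac{t^2}{2}\|u-p\|^2.$$
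Dividing by $t$ and letting $t\to0$ gives (a). If $f\ge0$, then (a) yields
$$\|w-u\|^2\ge\|p-u\|^2-2(u-p)^T(w-p)\ge\|p-u\|^2-2f(u).\qquad\square$$

A *tilt* replaces $\theta(u)$ by $\theta(u)-u^Tv-c$ and $F$ by $F+v$, for some $v\in\mathbb R^n$ and $c\in\mathbb R$. It changes $\theta(u)+u^TF(z)$ only by the constant $-c$. Hence it preserves $\Omega^*$ and every point
$$\operatorname{Prox}_{\beta\theta}(x-\beta F(z))=\operatorname*{argmin}_u\Big\{\theta(u)+u^TF(z)+\tfrac1{2\beta}\|u-x\|^2\Big\}.$$
It also preserves all differences $F(x)-F(z)$, and so Assumption 1.

**Lemma 2.2 (Normalization).** *Let $\beta>0$ and $\tilde x=\operatorname{Prox}_{\beta\theta}(x-\beta F(x))$. After a suitable tilt,*
$$\beta F(x)=x-\tilde x,\qquad\theta\ge0, \tag{3}$$
*and every $x^*\in\Omega^*$ satisfies*
$$\theta(x^*)\le(\tilde x-x^*)^TF(x^*)\le(\tilde x-x^*)^TF(\tilde x). \tag{4}$$

*Proof.* Choose $v$ to make $\beta F(x)=x-\tilde x$, and then $c$ to make $\theta(\tilde x)=0$. Now $\tilde x=\operatorname{Prox}_{\beta\theta}(\tilde x)$, so $\theta\ge0$ by Lemma 2.1(a). The first inequality of (4) is (1) at $u=\tilde x$, and the second is monotonicity. $\square$

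The last lemma is the usual passage from contraction to convergence.

**Lemma 2.3.** *Let $\{x^k\}$ be a sequence with predictors (2), where $\beta_k>0$ and $\sum\beta_k^2=\infty$. Suppose that, for some fixed $G$ and $\kappa>0$,*
$$\|x^{k+1}-x^*\|_G^2\le\|x^k-x^*\|_G^2-\kappa\|x^k-\tilde x^k\|^2\qquad\forall k,\ \forall x^*\in\Omega^*. \tag{5}$$
*Then $\{x^k\}$ converges to a point of $\Omega^*$.*

*Proof.* Put $r^k=x^k-\tilde x^k$. By (5), $\{x^k\}$ is bounded and $\sum\|r^k\|^2<\infty$. Since $\sum\beta_k^2=\infty$, there is a subsequence along which $r^k/\beta_k\to0$ and $x^k,\tilde x^k$ tend to a common limit $y$. Lemma 2.1(a) gives
$$\theta(u)\ge\theta(\tilde x^k)+(u-\tilde x^k)^T\big(r^k/\beta_k-F(x^k)\big)\qquad\forall u.$$
As $\theta$ is lower semicontinuous and $F$ is continuous, we get $\theta(u)\ge\theta(y)-(u-y)^TF(y)$ for all $u$. Thus $y\in\Omega^*$. By (5), $\|x^k-y\|_G$ is nonincreasing. It tends to $0$ along a subsequence, so $x^k\to y$. $\square$

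## 3 Generalized Extragradient Method for $\mathrm{MGVI}(\theta,F)$

We recall the algorithm from [14] and then prove its contraction inequality.

> **Algorithm 1 (GEM).** Choose $x^0\in\mathbb R^n$ and $\nu\in(0,1)$. For $k=0,1,\dots$:
>
> **Predictor.** Take $\beta_k>0$ for which the point (2) satisfies
> $$\beta_k\|F(x^k)-F(\tilde x^k)\|\le\nu\|x^k-\tilde x^k\|. \tag{6}$$
> **Corrector.** Put $x^{k+1}=\operatorname{Prox}_{\beta_k\theta}\big(x^k-\beta_kF(\tilde x^k)\big)$.

**Proposition 3.1.** *For every $k$ and every $x^*\in\Omega^*$, the iterates of GEM satisfy*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\nu^2)\|x^k-\tilde x^k\|^2.$$

*Proof.* Fix $k$. A tilt affects neither (6) nor the claim, so we may assume (3) and (4) at $x^k$. Put $r=\beta_kF(x^k)=x^k-\tilde x^k$ and $d=\beta_kF(\tilde x^k)$. By Lemma 2.1(b) and then (4),
$$\begin{aligned}
\|x^{k+1}-x^*\|^2&\le\|x^k-d-x^*\|^2+2\beta_k\theta(x^*)\\
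&\le\|x^k-d-x^*\|^2+2(\tilde x^k-x^*)^Td\\
&=\|x^k-x^*\|^2-\|r\|^2+\|r-d\|^2.
\end{aligned}$$
Condition (6) says that $\|r-d\|\le\nu\|r\|$. $\square$

**Theorem 3.1 (Convergence of GEM).** *Under Assumption 1, if $\sum\beta_k^2=\infty$, then the sequence generated by GEM converges to a solution of $\mathrm{MGVI}(\theta,F)$.*

*Proof.* Proposition 3.1 gives (5) with $G=I$ and $\kappa=1-\nu^2$. Apply Lemma 2.3. $\square$

**Remark 3.1.** Since $\inf\beta_k>0$ implies $\sum\beta_k^2=\infty$, this contains [14, Theorem 3.1]. A Lipschitz constant $L$ is needed only to guarantee that suitable steps exist, as every $\beta_k\le\nu/L$ satisfies (6).

**Remark 3.2.** The tilt depends on $k$. This is harmless, because the inequality of Proposition 3.1 involves only points that every tilt preserves. Lemma 2.3 is applied to the original pair $(\theta,F)$.

## 4 Proximity and Contraction Algorithms for $\mathrm{MGVI}(\theta,F)$

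The other four algorithms of [14] have a common form. Fix $\gamma\in(0,2)$ and write $r=x^k-\tilde x^k$. The corrector is
$$x^{k+1}=x^k-\gamma\,\frac{\phi}{\|d\|_G^2}\,d, \tag{7}$$
with the data in the table below, where "affine" means $F(x)=Mx+q$. If $r=0$, then $x^k\in\Omega^*$ by Lemma 2.1(a), and we set $x^{k+1}=x^k$.

| Algorithm | Setting | $G$ | $d$ | $\phi$ |
|---|---|---|---|---|
| $\mathrm{PGA}_{a_1}$ | affine, $\bar\beta=\sup\beta_k<\infty$ | $I$ | $(I+\beta_kM^T)r$ | $r^Tr$ |
| $\mathrm{PGA}_{a_2}$ | affine, $M=M^T$, $\beta_k\equiv\beta$ | $I+\beta M$ | $r$ | $r^Tr$ |
| $\mathrm{PGA}_{b_1}$ | (6) holds | $I$ | $r-\beta_k(F(x^k)-F(\tilde x^k))$ | $r^Td$ |
| $\mathrm{PGA}_{b_2}$ | affine, $M=M^T$, $\beta_k\equiv\beta$, $\beta\Vert M\Vert<1$ | $I-\beta M$ | $r$ | $r^TGr$ |

In normalized form, He's three fundamental inequalities (see [14, Proposition 4.1]) are $0\le\theta(x^*)$ and the two inequalities of (4). What remains is his contraction argument [5, 6], which we give once for all four cases.

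**Proposition 4.1.** *In each row of the table, $(x^k-x^*)^TGd\ge\phi$ for all $x^*\in\Omega^*$.*

*Proof.* A tilt changes no entry of the table, so we may assume (3) and (4) at $x^k$. Put $s=x^k-x^*$, so that $\tilde x^k-x^*=s-r$.

In the first two rows, $Gd=(I+\beta_kM^T)r$ and $\beta_kF(x^*)=r-\beta_kMs$. Since $\theta(x^*)\ge0$, (4) gives $(s-r)^T(r-\beta_kMs)\ge0$. With monotonicity, this yields
$$s^TGd\ge\|r\|^2+\beta_ks^TMs\ge\phi.$$

In the last two rows, $Gd=\beta_kF(\tilde x^k)$. Then (4) gives $(s-r)^TGd\ge0$, which is the claim. $\square$

**Theorem 4.1 (Convergence of the four contraction algorithms).** *Under Assumption 1, in each setting of the table, if $\sum\beta_k^2=\infty$, then the sequence (7) converges to a solution of $\mathrm{MGVI}(\theta,F)$.*

*Proof.* We have $\phi\ge c_1\|r\|^2$ and $\|d\|_G^2\le c_2\|r\|^2$, where the pairs $(c_1,c_2)$ for the four rows are
$$\big(1,(1+\bar\beta\|M\|)^2\big),\quad\big(1,1+\beta\|M\|\big),\quad\big(1-\nu,(1+\nu)^2\big),\quad\big(1-\beta\|M\|,1\big).$$
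If $r\ne0$, then $\phi>0$, so $d\neq0$ by Proposition 4.1. Expanding the square and using that proposition again,
$$\|x^{k+1}-x^*\|_G^2\le\|x^k-x^*\|_G^2-\gamma(2-\gamma)\frac{\phi^2}{\|d\|_G^2}.$$
Hence (5) holds with $\kappa=\gamma(2-\gamma)c_1^2/c_2$, and it is trivial when $r=0$. Apply Lemma 2.3. $\square$

This contains [14, Theorems 4.1 and 4.2]. The restriction on $\beta$ for $\mathrm{PGA}_{b_2}$ is the one imposed where that algorithm is derived in [14].

## 5 A Discussion about the Proof

Apart from the normalization, Section 2 contains only the proximal inequality and the Fejér argument, which earlier convergence proofs also need. The difference lies in the contraction inequality. In the present setting, the arguments of [4, 9, 14] first combine the two proximal steps to reach
$$\begin{aligned}
\|x^{k+1}-x^*\|^2\le{}&\|x^k-x^*\|^2-\|x^k-\tilde x^k\|^2-\|\tilde x^k-x^{k+1}\|^2\\
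&+2\beta_k(\tilde x^k-x^{k+1})^T\big(F(\tilde x^k)-F(x^k)\big).
\end{aligned}$$
They then balance the last term against the negative squares. In [4] this last step is packaged as relative Lipschitzness. The proof of Proposition 3.1 is simpler in three respects.

1. **The corrector appears only on the left.** There are no terms in $x^{k+1}$ to cancel or absorb. Neither Young's inequality nor the Cauchy–Schwarz inequality is used.

2. **A weaker fact about the corrector suffices.** Lemma 2.1(b) extends the statement that a projection does not increase the distance to points of the set. The earlier arguments must also keep the term $-\|p-w\|^2-2f(p)$ and cancel it later.

3. **One lemma serves both classes of algorithms.** In terms of the original data, the point $x^k-d$ of Proposition 3.1 is Tseng's iterate $\tilde x^k+\beta_k(F(x^k)-F(\tilde x^k))$ from [13], and $d$ is the direction of $\mathrm{PGA}_{b_1}$. So GEM is a contraction step of unit step size, followed by the proximity operator of a nonnegative function. Section 4 discards the term $\theta(x^*)$ in (4), while Section 3 uses it to pay for that operator.

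We do not claim that fewer properties of $\theta$ are used. The optimality of the predictor still enters, but only as the sign condition $\theta\ge0$. The second example below shows that some property beyond monotonicity of $\partial\theta$ is unavoidable.

A tilted indicator function is in general not an indicator function. The normalization is therefore not available within the class of classical variational inequalities, and passing to (1) shortens the proof even for Korpelevich's original method.

## 6 Examples

In both examples we identify $\mathbb R^2$ with $\mathbb C$. Neither is needed for the proofs above.

### 6.1 First Example

The usual rotation example shows that the hypothesis $\sum\beta_k^2=\infty$ is sharp. Let $\theta=0$, $F(x)=ix$ and $x^0\ne0$. Then $\Omega^*=\{0\}$, and (6) holds whenever $\beta_k\le\nu$. GEM gives $x^{k+1}=(1-i\beta_k-\beta_k^2)x^k$, so
$$|x^{k+1}|^2=\big(1-\beta_k^2(1-\beta_k^2)\big)|x^k|^2.$$
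For such steps, $x^k\to0$ if and only if $\sum\beta_k^2=\infty$.

### 6.2 Second Example

Theorem 3.1 cannot be proved from firm nonexpansiveness of the proximity operator alone. Replace $\partial\theta$ by the maximal monotone operator $A(x)=-ix/3$, and the proximity operator by the resolvent $(I+A)^{-1}$. Take $F(x)=2ix/3$ and $\beta_k=1$. Then $0$ is the only zero of $A+F$, and (6) holds with $\nu=2/3$. However,
$$\tilde x^k=\frac{11-3i}{10}\,x^k,\qquad x^{k+1}=\frac{12-11i}{5(3-i)}\,x^k,\qquad|x^{k+1}|^2=\frac{53}{50}\,|x^k|^2,$$
so the iteration diverges from every $x^0\neq0$. This is consistent with [12], where the extragradient method for inclusions is analyzed under 3-cyclic monotonicity.

## 7 Conclusion

A tilt makes the predictor explicit and the convex function nonnegative. The convergence of GEM then follows from the unconstrained computation, and the same normalization gives the convergence of the four proximity and contraction algorithms. All three convergence theorems of [14] are recovered with no added hypotheses.
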